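# Explaining Accurate Classifiers: Counterfactual Error Rates and the True Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Bareinboim split a violation of equalized odds into direct, indirect and spurious counterfactual error rates. Their criterion for estimating these rates excludes classifiers that read a mediator of the true outcome, so explanation seems to be paid for in accuracy. We ask which of the excluded classifiers can be explained nonetheless, and find that they are the ones that follow the true risk.

Suppose the mediators are continuous and the protected attribute moves them by at most $\delta$ in root mean square. We prove that the sharp bounds on the indirect and spurious rates have half-width $(\kappa\sqrt{\delta^2-\delta_0^2}+o(\delta))/p$. Here $\delta_0$ is the Wasserstein distance between the groups, $p$ is a base rate, and $\kappa$ is an explicit seminorm of the classifier. This seminorm vanishes exactly when the classifier is locally a function of the true risk. For a real-valued attribute that acts gradually, the corresponding formula is exact: the explanation is point identified for these classifiers and can take any value for all others. When the groups share a risk ranking, every classifier has a counterpart with $\kappa=0$ and the same confusion matrices. Finally, $\kappa$ is at most a constant times the fourth root of the excess risk, and this exponent is optimal.

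## 1 Introduction

Risk assessment tools are commonly audited by comparing their error rates across protected groups [8]. A disparity does not reveal its own cause. Zhang and Bareinboim [17] therefore introduced counterfactual error rates, which divide it among the direct, indirect and spurious paths from the protected attribute to the prediction.

Their running example is COMPAS, where race $X$ and demographics $Z$ influence a criminal record $W$, and all three influence recidivism $Y$. Because $W$ causes $Y$, no classifier that reads $W$ meets their *explanation criterion*, and their learning procedure discards $W$. The difficulty is typical of forecasting, where the useful features are often causes of the outcome.

Classifiers that read the same features can, however, behave very differently. Let $W$ be standard Gaussian in the plane, and let $Y$ depend on its first coordinate only. Suppose that changing $X$ rotates each individual's $W$ through a small angle $\alpha$. The data carry no trace of $\alpha$. A linear classifier with a tilted boundary has an indirect error rate of order $\alpha$, whose sign cannot be learned. For the Bayes classifier, the first-order term cancels. This raises our question: *among classifiers that read the mediators, which can be explained, and how ambiguous is the explanation of the others?*

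Existing methods do not settle this. Complete identification algorithms [6] see only the diagram, which is the same for both classifiers. Bounding methods [16, 19] optimize over discrete models, one query at a time. Transport-based methods [3, 7] select one counterfactual model among many. The closest result is due to Kasy [10], who showed that the mean marginal effect of a continuous treatment, given a vector of outcomes, is identified up to a divergence-free field. We use the same geometry. We determine which classifiers are insensitive to that field and obtain sharp bounds for the rest. Our main bound covers a binary attribute, where no derivative is available.

Specifically, (1) we find the sharp bounds to first order for every classifier, and characterize those whose ambiguity vanishes (Thms. 1-2); (2) we give an estimation formula with explicit error (Thm. 3) and an exact identification theorem for real-valued attributes (Thm. 4); (3) we show that explainability in this sense need not cost any accuracy, and that near-optimal classifiers are nearly explainable (Cor. 2, Thm. 5).

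## 2 Preliminaries and Notations

We use structural causal models (SCMs) and the counterfactual notation of [14]. Except in Thm. 3, the diagram is the COMPAS diagram of [17]:
$$W\leftarrow F_W(X,Z,U_W),\qquad Y\leftarrow F_Y(X,Z,W,U_Y).$$
The pair $(X,Z)$, the noise $U_W$ and the noise $U_Y$ are mutually independent, and $X$ does not cause $Z$. The variables $Y$ and $Z$ are finite, $P(z|x)>0$, and $W\in\mathbb R^d$. The coordinates of $W$ may be confounded with one another.

Fix an outcome $y$ and a prediction $\hat y$. A classifier is a Borel function $f(x,z,w)\in[0,1]$, the probability of predicting $\hat y$. The explanation formula [17, Thm. 2] reads
$$P(\hat y|x_1,y)-P(\hat y|x_0,y)=\mathrm{Dir}+\mathrm{Ind}+\mathrm{Spu},\tag{1}$$
where
$$\begin{aligned}
\mathrm{Dir}&=ER^d_{x_0,x_1}(\hat y|x_0,y)=E[f(x_1,Z,W)-f(x_0,Z,W)\mid x_0,y],\\
\mathrm{Ind}&=-ER^i_{x_1,x_0}(\hat y|x_0,y)=E[f(x_1,Z,W_{x_1})-f(x_1,Z,W)\mid x_0,y],\\
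\mathrm{Spu}&=-ER^s_{x_1,x_0}(\hat y|y)=P(\hat y|x_1,y)-E[f(x_1,Z,W_{x_1})\mid x_0,y].
\end{aligned}$$
The left side of Eq. 1 and $\mathrm{Dir}$ are observable. Bounds on $\mathrm{Ind}$ thus give bounds of the same width on $\mathrm{Spu}$, and we study only $\mathrm{Ind}$.

From now on, expectations are conditional on $X=x_0$, and we suppress the argument $Z$. Write
$$W_j=W_{x_j},\qquad f_1(z,w)=f(x_1,z,w),\qquad \eta(z,w)=P(y|x_0,z,w),\qquad p=P(y|x_0)>0.$$
We call $\eta$ the *true risk*. The law of $(Z,W_j)$ is $\mu_j=P(z|x_0)P(dw|x_j,z)$, which is observable. Averaging over $U_Y$ gives
$$p\cdot\mathrm{Ind}=E\big[\eta(W_0)\,(f_1(W_1)-f_1(W_0))\big].\tag{2}$$

A *coupling* is a law of $(Z,W_0,W_1)$ with marginals $\mu_0$ and $\mu_1$. Every coupling comes from an SCM compatible with the data: let $U_W$ list one pair $(W_0,W_1)$ for each $z$.

**Assumption 1.** For each $z$, the law $P(dw|x_1,z)$ has a positive $C^1$ density $\rho$ on $\mathbb R^d$. The risk is $C^2$ in $w$, with $|\nabla\eta|\le L$ and $\|\nabla^2\eta\|\le M$.

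Gradients are taken in $w$. No regularity is required of $f$ or of $\mu_0$.

## 3 Counterfactual Analysis of Classifiers That Read Mediators

If the coupling is unrestricted, there is little to add to [17]. Eq. 2 is then identified only if, for each $z$, one of $\eta(W_0)$ and $f_1(W_1)$ is constant. Otherwise the comonotone coupling of these two scores has positive covariance, while the independent coupling has none.

The independent coupling, however, describes a world in which changing a defendant's race replaces her record with a stranger's. We therefore keep track of how far the attribute moves an individual.

**Definition 1 (Effect Size).** The effect size of an SCM is $(E|W_1-W_0|^2)^{1/2}$. We write $\mathcal I(\delta)$ for the set of values of $\mathrm{Ind}$ over compatible SCMs with effect size at most $\delta$.

The smallest compatible effect size, $\delta_0$, is the quadratic Wasserstein distance between the groups given $Z$. Fix a coupling that attains it, and let $\mathrm{Ind}^*$ be its value of $\mathrm{Ind}$. Both numbers can be computed from the observed distribution.

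Now consider a thought experiment. Move the defendants around closed loops in feature space while preserving their distribution. As many enter the flagged region as leave it. If the true risk varies along the decision boundary, a loop can carry low-risk defendants in and high-risk defendants out. This changes the counterfactual false positive rate without changing the data. If the risk is constant along the boundary, the two flows have the same composition. The next definitions formalize this distinction.

**Definition 2 (Circulation).** Let $H=L^2(\mu_1;\mathbb R^d)$. Let $\mathcal G$ be the closure in $H$ of the gradients $\nabla\varphi$ with $\varphi(z,\cdot)\in C_c^\infty(\mathbb R^d)$. The circulation of $f$ is
$$\kappa(f)=\operatorname{dist}_H(f_1\nabla\eta,\ \mathcal G).$$

Thus $\kappa$ is the residual of a least squares problem in observable quantities. It is a seminorm, and it is at most $L$ for every classifier.

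**Definition 3 (Risk-Based Classifier).** A classifier is risk-based if, for each $z$, every $w$ with $\nabla\eta(z,w)\ne0$ has a neighborhood on which $f_1=g\circ\eta$ almost everywhere, for some Borel function $g$.

### 3.1 Properties of the Identified Set

All proofs are in Appendix A.

**Theorem 1 (Ambiguity Formula).** *Under Assumption 1, there is a function $r$, depending only on $(f_1,\eta,\mu_1)$, with $r(\delta)\to0$ as $\delta\to0$ and the following property. For every $\mu_0$ and every $\delta\ge\delta_0$, the set $\mathcal I(\delta)$ is an interval whose endpoints lie within $\delta\,r(\delta)/p$ of*
$$\mathrm{Ind}^*\pm\frac{\kappa(f)}{p}\sqrt{\delta^2-\delta_0^2}.$$

The square root measures individual movement beyond what the group difference requires. The circulation measures the classifier's exposure to that movement. The remainder is uniform in $\mu_0$, which may even be discrete.

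**Theorem 2 (Explainable Classifiers).** *Under Assumption 1, $\kappa(f)=0$ if and only if $f$ is risk-based.*

For $\delta\ge2\delta_0$, say, the length of $p\,\mathcal I(\delta)$ is therefore $o(\delta)$ for risk-based classifiers and of exact order $\delta$ for all others. When $d=1$, every classifier is risk-based. When the risk is logistic in an index $\theta^\top w$ with $\theta\neq0$, the risk-based classifiers are those for which $f_1$ reads $w$ only through that index.

For binary $Y$ the two risks sum to one, so the same classifiers serve for false positives and false negatives. Larger outcome sets behave differently.

**Corollary 1.** *Suppose the risks of two outcomes $y,y'$ satisfy Assumption 1 and have everywhere linearly independent gradients. Then $\kappa(f)=0$ for both outcomes if and only if $f_1(z,\cdot)$ is almost everywhere constant for each $z$.*

In that case the advice of [17] to discard $W$ remains correct even to first order.

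**Connections with Other Identification Results.** The space $\mathcal G$ is the Wasserstein tangent space [1], and its orthogonal complement consists of the divergence-free fields used in [10]. Kono [12] proves a related non-identification result for consumer demand. The case $d=1$ is consistent with the theorem of Hoderlein and Mammen [9] on scalar outcomes. Bartl et al. [4] derive first-order expansions over Wasserstein balls, whereas here both marginals are fixed and only their coupling varies. Koch and Imai [11] characterize identifiable counterfactual losses by additivity. The product in Eq. 2 is not additive, and Thm. 2 determines when it behaves additively to first order. Finally, Thm. 1 locates the transport counterfactuals of [3, 7] at the center of the identified set, to first order.

## 4 Estimating the Error Rates of Risk-Based Classifiers

When the classifier is globally a function of the risk, no transport problem has to be solved. The next result needs neither Assumption 1 nor continuous features.

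Consider any diagram with a feature vector $V$ such that:

- neither $X$ nor any feature descends from $Y$;
- the parents of $Y$ lie in $V\cup\{X\}$;
- $Y$ has no bidirected edge.

Let $\eta(v)=P(y|x_0,v)$, $R_j=\eta(V_{x_j})$ and $\nu^2=E(R_1-R_0)^2$. In the setting of Sec. 3 we have $\nu\le L\delta$.

**Theorem 3.** *Let $f(x_1,v)=g(\eta(v))$, and put $\Psi(t)=t\,g(t)-\int_0^tg$. Then*
$$p\cdot\mathrm{Ind}=E[\Psi(R_1)-\Psi(R_0)]-B,\tag{3}$$
*where the remainder $B$ has the following properties.*

1. *If $g$ is $\Lambda$-Lipschitz, then $|B|\le\Lambda\nu^2/2$.*
2. *If $g$ is nondecreasing, then $B\ge0$. If $g$ is nonincreasing, then $B\le0$.*
3. *If $g(t)$ is $1\{t>\tau\}$ or $1\{t<\tau\}$, the first term of Eq. 3 equals $\tau E[g(R_1)-g(R_0)]$. If also $R_0$ has a density bounded by $K$, then $|B|\le2K^{1/3}\nu^{4/3}$.*

The first term of Eq. 3 is a counterfactual indirect effect of the kind studied in [18], with no conditioning on $Y$. In the COMPAS diagram it equals $\int\Psi(\eta)\,d(\mu_1-\mu_0)$. The transform $\Psi$ is the one in Myerson's payment identity [13].

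For example, let $Y$ be binary, and let the classifier flag a defendant when $P(Y=1|x_0,v)>t$. Let $\mathrm{IE}=E[f(x_1,V_{x_1})-f(x_1,V)]$ be the indirect effect on the flagging rate. The indirect part of the false positive disparity satisfies
$$\mathrm{Ind}\ \ge\ \frac{1-t}{P(Y=0|x_0)}\,\mathrm{IE},$$
*whatever the effect size*, and part 3 bounds the gap. The reason is the one behind Becker's outcome test [5]: defendants at the margin have risk $t$.

### 4.1 Exact Identification for Real-Valued Attributes

Let $X\in[0,1]$ be an attribute such as age. Apply Eq. 1 to each step from $k/n$ to $(k+1)/n$ and add the results, in the manner of Aumann and Shapley [2]. This decomposes the disparity between $x=0$ and $x=1$. The direct total is again observable, so only the indirect total $\mathrm{Ind}_n$ is in question.

**Assumption 2.** For each $z$:

- $q_x=P(z|x)$ and $p_x=P(y|x)$ are positive and continuous in $x$;
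- $P(dw|x,z)$ has a positive $C^1$ density $\rho_x$, and $x\mapsto\rho_x$ is continuously differentiable in $L^1$;
- $\eta_x(w)=P(y|x,z,w)$ is $C^2$ in $(x,w)$, with bounded first and second derivatives;
- $x\mapsto f_x=f(x,z,\cdot)$ is continuous in $L^1_{\rm loc}$.

Conditioning on $X=x$ refers to these versions, and compatible SCMs reproduce them at every $x$.

**Definition 4 (Gradual Model).** An SCM is gradual if the paths $x\mapsto W_{x,z}$ are almost surely absolutely continuous and have finite energy
$$\int_0^1\sum_zP(z|x)\,E|\partial_xW_{x,z}|^2\,dx.$$

This allows noise of any dimension and requires neither monotonicity nor invertibility. Suppose that a compatible gradual model exists, and let $\bar\delta_0^2$ be the infimum of the energies of such models. Let $\kappa_x(f)$ be the circulation of Def. 2 with $x_0=x_1=x$, and put
$$\bar\kappa^2=\int_0^1\frac{\kappa_x(f)^2}{p_x^2}\,dx.$$

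**Theorem 4.** *Under Assumption 2, the limit $\overline{\mathrm{Ind}}=\lim_n\mathrm{Ind}_n$ exists in every gradual model. For each $\delta\ge\bar\delta_0$, its values over compatible gradual models of energy at most $\delta^2$ form exactly the closed interval with endpoints*
$$c\pm\bar\kappa\sqrt{\delta^2-\bar\delta_0^2},$$
*where $c$ depends only on $f$ and the observed distribution. If no bound is placed on the energy, then:*

1. *$\overline{\mathrm{Ind}}$ is point identified if $f_x$ is risk-based relative to $\eta_x$ for almost every $x$;*
2. *otherwise, every real number is a compatible value of $\overline{\mathrm{Ind}}$.*

In particular, the Bayes rule $1\{\eta_x>\tau\}$ has a point-identified explanation whenever ties have probability zero at each $x$. The effects need not be small.

## 5 Achieving Explainability without Losing Accuracy

We return to two groups and take $Y$ binary. Def. 3 compares the classifier's treatment of group $x_1$ with the risk in group $x_0$, so we need a link between the two risks. Say that the groups *share a ranking* if $P(y|x_1,z,w)$ is, for each $z$, an increasing function of $\eta(z,w)$. This holds if $X$ has no direct effect on $Y$. It also holds in logistic models without $X$-$W$ interactions, including the simulation in [17, App. B.3].

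**Corollary 2.** *Under Assumption 1, if the groups share a ranking, then for every classifier $f$ there is a possibly randomized classifier $\bar f$ with $\kappa(\bar f)=0$ and the same joint law of $(X,Z,Y,\hat Y)$.*

The construction averages $f$ over level sets of the risk, as in [8, Prop. 5.2]. The two classifiers have the same accuracy and the same observed error rates, although their explanations may differ.

Fairness constraints can be imposed within this class. Take $f=g(x,z,\eta)$ with $g$ $\Lambda$-Lipschitz in its last argument. Eq. 3 applies within each stratum $z$. The expected loss, the total disparity, $\mathrm{Dir}$ and the first term of Eq. 3 are all linear in $g$. Impose the box constraints of [17] with $B$ omitted, tightening the indirect and spurious ones by $\Lambda L^2\delta^2/(2p)$. Every feasible $g$ then meets the original constraints in all compatible models of effect size at most $\delta$. These constraints may still cost accuracy.

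In practice the risk is only learned approximately. Let $f^*=1\{\eta>\tau\}$, and define the cost-weighted excess risk
$$\mathrm{Reg}(f)=\int|\eta-\tau|\,|f_1-f^*|\,d\mu_1.$$
The opposite prediction is covered as well, since $\kappa(1-f)=\kappa(f)$.

**Theorem 5.** *Under Assumption 1, if $\eta(W_1)$ has a density bounded by $K$, then every classifier satisfies*
$$\kappa(f)\le L\,(8K\,\mathrm{Reg}(f))^{1/4}.$$
*If $d\ge2$ and some point has $\eta=\tau$ and $\nabla\eta\ne0$, the exponent is optimal: there are a constant $c>0$ and deterministic classifiers with $0<\mathrm{Reg}(f)\to0$ and $\kappa(f)\ge c\,\mathrm{Reg}(f)^{1/4}$.*

Any learning method whose excess risk tends to zero thus drives the first-order ambiguity to zero as well.

## 6 Worked Examples

**Example 1: A Hidden Rotation.** Omit $Z$. Let $W_0\sim N(0,I_2)$, and let $W_1$ be its rotation through $\alpha$. Let $P(Y=1|x,w)$ be the standard normal distribution function evaluated at $w_1$. The classifier flags when $w_1\cos\theta+w_2\sin\theta>0$. For the false positive rate, the Gaussian orthant formula gives $\mathrm{Dir}=0$ and
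$$\mathrm{Ind}=-\mathrm{Spu}=\frac1\pi\left[\arcsin\frac{\cos\theta}{\sqrt2}-\arcsin\frac{\cos(\theta-\alpha)}{\sqrt2}\right].$$
Every value of $\alpha$ produces the same data.

| Classifier | Accuracy | $\mathrm{Ind}$ at $\alpha=-0.1$ | at $\alpha=0$ | at $\alpha=0.1$ |
|---|---|---|---|---|
| Discards $W$ | $1/2$ | $0$ | $0$ | $0$ |
| Tilted, $\theta=\pi/4$ | $2/3$ | $0.019$ | $0$ | $-0.018$ |
| Bayes, $\theta=0$ | $3/4$ | $0.0016$ | $0$ | $0.0016$ |

**Example 2: Continuity Is Not Enough.** Keep the Bayes classifier, and let $X\in[0,1]$. Let $x\mapsto W_x$ be a stationary Ornstein–Uhlenbeck process with covariance $e^{-\lambda|x-x'|}I_2$. Its paths are continuous, and the data do not depend on $\lambda$. Yet
$$\mathrm{Ind}_n=\frac n\pi\left[\frac\pi4-\arcsin\frac{e^{-\lambda/n}}{\sqrt2}\right]\longrightarrow\frac\lambda\pi.$$
Hence graduality in Thm. 4 cannot be weakened to continuity.

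## 7 Conclusions

Whether a classifier's errors can be explained depends on how it uses its features. The circulation measures this dependence sharply, and it vanishes precisely for classifiers that follow the true risk. The characterization holds to first order for two groups and exactly for a gradually acting attribute. It assumes continuous mediators and no hidden confounding between mediators and outcome. Under these conditions, and a shared ranking in the two-group case, an analyst can keep the causes of a binary outcome and improve the explanation by predicting better.

## A Proofs

### A.1 Proofs of Theorems 1-2

We write $\|\cdot\|$ for $L^2$ norms. Let $\mathcal D$ be the linear span of the fields
$$\rho^{-1}(\partial_k\psi\,e_i-\partial_i\psi\,e_k),\qquad\psi(z,\cdot)\in C_c^\infty(\mathbb R^d).$$
A field is orthogonal to $\mathcal D$ exactly when, for each $z$, it is curl-free in the sense of distributions. We begin with two lemmas.

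**Lemma 1.** $\mathcal G=\mathcal D^\perp$.

*Proof.* Gradients are curl-free, so $\mathcal G\subseteq\mathcal D^\perp$. Conversely, let $u\perp\mathcal D$ and fix $z$. Since $\rho$ is locally bounded below, $u\in L^2_{\rm loc}$. The Poincaré lemma gives $u=\nabla\Phi$ with $\Phi\in H^1_{\rm loc}$.

Let $\Phi_m$ be $\Phi$ truncated to $[-m,m]$. Then $\nabla\Phi_m\to u$ in $H$ by dominated convergence. Take smooth compactly supported cutoffs $\chi_R\to1$ with $0\le\chi_R\le1$ and $|\nabla\chi_R|\le1/R$. Since $\mu_1$ is a probability measure, $\|\Phi_m\nabla\chi_R\|\le m/R$. Hence $\nabla(\chi_R\Phi_m)\to\nabla\Phi_m$. Finally, $\rho$ is locally bounded, so mollification shows that $\nabla(\chi_R\Phi_m)\in\mathcal G$. □

**Lemma 2.** *Let $b\perp\mathcal G$. There are a nondecreasing function $\omega$ with $\omega(0+)=0$, and maps $T_s$ for $s\in\mathbb R$ that fix $z$ and preserve $\mu_1$, such that*
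$$\|T_sW_1-W_1-s\,b(W_1)\|\le|s|\,\omega(|s|),\qquad\|b(T_sW_1)-b(W_1)\|\le\omega(|s|).$$

*Proof.* Each $b'\in\mathcal D$ is $C^1$, is compactly supported, and satisfies $\operatorname{div}(\rho b')=0$. By Liouville's theorem its flow $T_s$ preserves $\mu_1$. With $C_{b'}=\sup|b'|\cdot\operatorname{Lip}(b')$, we have
$$|T_sw-w-s\,b'(w)|\le C_{b'}s^2,\qquad|b'(T_sw)-b'(w)|\le C_{b'}|s|.$$
Both claimed inequalities therefore hold with $2\|b-b'\|+C_{b'}|s|$ in place of $\omega(|s|)$. Define
$$\omega(t)=t+\inf_{b'\in\mathcal D}\big(2\|b-b'\|+C_{b'}t\big).$$
For each $s\ne0$, use a field $b'$ within $|s|$ of the infimum, and let $T_0$ be the identity. By Lemma 1, $\mathcal D$ is dense in $\mathcal G^\perp$, so $\omega(0+)=0$. □

*Proof of Theorem 1.* Call a coupling $\pi$ admissible if $\Delta=W_1-W_0$ has $\|\Delta\|\le\delta$. The admissible couplings form a convex set on which Eq. 2 is affine, so $\mathcal I(\delta)$ is an interval. Let $\pi^*$ be the chosen optimal coupling, and put $\sigma=\sqrt{\delta^2-\delta_0^2}$.

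*Step 1: reduction to one direction.* Rewrite Eq. 2 as
$$p\cdot\mathrm{Ind}=\int\eta f_1\,d(\mu_1-\mu_0)-E\big[f_1(W_1)(\eta(W_1)-\eta(W_0))\big].\tag{4}$$
The integral does not depend on $\pi$. By Taylor's theorem at $W_1$, the expectation is within $M\delta^2/2$ of $E[(f_1\nabla\eta)(W_1)\cdot\Delta]$.

Decompose $f_1\nabla\eta=\gamma+\kappa b$, where $\gamma\in\mathcal G$, $b\perp\mathcal G$ and $\|b\|=1$. If $\kappa=0$, take $b=0$ instead. For every test function $\varphi$,
$$\Big|E[\gamma(W_1)\cdot\Delta]-\int\varphi\,d(\mu_1-\mu_0)\Big|\le\delta\|\gamma-\nabla\varphi\|+\tfrac12\delta^2\sup\|\nabla^2\varphi\|.$$
So $E[\gamma(W_1)\cdot\Delta]$ varies by at most $\delta\,\omega_1(\delta)$ over admissible couplings, where
$$\omega_1(\delta)=\inf_\varphi\big(2\|\gamma-\nabla\varphi\|+\delta\sup\|\nabla^2\varphi\|\big)\to0\quad\text{as }\delta\to0.$$
Put $\beta(\pi)=E[b(W_1)\cdot\Delta]$. We have shown that
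$$\big|p\,(\mathrm{Ind}(\pi)-\mathrm{Ind}^*)+\kappa\,(\beta(\pi)-\beta(\pi^*))\big|\le M\delta^2+\delta\,\omega_1(\delta).\tag{5}$$
This proves the theorem if $\kappa=0$. Assume now that $\kappa>0$.

*Step 2: the outer bound.* Replacing $W_1$ by $T_sW_1$ turns any coupling $\pi$ into another coupling $\pi^s$, with displacement $\Delta^s$. The definition of $\delta_0$ and Lemma 2 give
$$\delta_0\le\|\Delta^s\|\le\sqrt{\|\Delta\|^2+2s\beta(\pi)+s^2}+|s|\,\omega(|s|).\tag{6}$$

First apply this to $\pi^*$. If $\delta_0>0$, the right side is $\delta_0+s\beta(\pi^*)/\delta_0+o(s)$. Letting $s\to0$ from both sides gives $\beta(\pi^*)=0$. If $\delta_0=0$, the same conclusion is immediate.

Next let $\pi$ be admissible and take $s=-\beta(\pi)$, so that $|s|\le\delta$. Abbreviate $\omega=\omega(\delta)$. Eq. 6 gives $\sqrt{\delta^2-\beta(\pi)^2}\ge\delta_0-\delta\omega$, and hence $\delta^2-\beta(\pi)^2\ge\delta_0^2-2\delta^2\omega$. Therefore
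$$|\beta(\pi)|\le\sigma+\delta\sqrt{2\omega}.\tag{7}$$

*Step 3: attainment.* Apply $T_s$ to $\pi^*$ with $s=\pm(\sigma-\delta\sqrt{2\omega})_+$. If $s=0$, the result is $\pi^*$, which is admissible. Otherwise $\omega<1/2$ and $s^2\le\sigma^2-2\delta^2\omega$, so Eq. 6 gives
$$\|\Delta^s\|\le\delta\sqrt{1-2\omega}+\delta\omega\le\delta.$$
The new coupling is again admissible.

Its value of $\beta$ is $E[b(T_sW_1)\cdot\Delta^s]$. By Lemma 2, replacing $b(T_sW_1)$ by $b(W_1)$ changes this by at most $\delta\omega$. Then replacing $\Delta^s$ by $\Delta+s\,b(W_1)$ changes it by at most $\delta\omega$ more, and leaves $\beta(\pi^*)+s=s$. So admissible couplings attain values of $\beta$ within $\delta(\sqrt{2\omega}+2\omega)$ of both $\sigma$ and $-\sigma$.

Together with Eqs. 5 and 7, this proves the theorem with
$$r(\delta)=M\delta+\omega_1(\delta)+\kappa\big(\sqrt{2\omega(\delta)}+2\omega(\delta)\big).$$
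None of these terms depends on $\mu_0$. □

*Proof of Theorem 2.* By Lemma 1, $\kappa(f)=0$ if and only if the bounded field $a=f_1\nabla\eta$ is curl-free for each $z$. Near a point with $\nabla\eta\ne0$, choose $C^2$ coordinates $(t_1,\dots,t_d)$ that range over a box and have $t_1=\eta$.

Suppose $a$ is curl-free. Then $a=\nabla\Phi$ for a Lipschitz function $\Phi$. In the new coordinates, $\partial\Phi/\partial t_1=f_1$ and $\partial\Phi/\partial t_j=0$ for $j\ge2$, almost everywhere. So $\Phi$ depends only on $t_1$, and the same holds almost everywhere for $f_1$. Thus $f$ is risk-based.

Conversely, suppose $f$ is risk-based. Where $f_1=g(\eta)$, we have $a=\nabla\int_0^\eta g$. By a partition of unity, $a$ is curl-free on the open set $\{\nabla\eta\ne0\}$.

To include the critical points, let $\zeta$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $\zeta_\epsilon=\zeta(|\nabla\eta|/\epsilon)$. For any test function $\psi$, the product $\zeta_\epsilon\psi$ is $C^1$ with compact support in $\{\nabla\eta\ne0\}$. Hence
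$$\int\big(a_i\,\partial_k(\zeta_\epsilon\psi)-a_k\,\partial_i(\zeta_\epsilon\psi)\big)\,dw=0.$$
The terms containing $\nabla\zeta_\epsilon$ are supported on $\operatorname{supp}\psi\cap\{\epsilon\le|\nabla\eta|\le2\epsilon\}$, whose volume tends to zero. On this set $|a|\le2\epsilon$ and $|\nabla\zeta_\epsilon|=O(1/\epsilon)$, so these terms vanish in the limit. Since $a=0$ at critical points, the other terms converge to $\int(a_i\partial_k\psi-a_k\partial_i\psi)\,dw$. Thus $a$ is curl-free on $\mathbb R^d$. □

*Proof of Corollary 1.* Suppose both circulations vanish. Near any point, use the two risks as the first two coordinates. By Thm. 2, on a small box $f_1$ is almost everywhere a function of the first coordinate alone, and also of the second alone. It is therefore locally constant almost everywhere, and $\mathbb R^d$ is connected. The converse follows from Thm. 2. □

### A.2 Proofs of Theorems 3-4

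*Proof of Theorem 3.* The graphical conditions make $U_Y$ independent of $(X,V_{x_0},V_{x_1})$, and intervening on $Y$ leaves the features unchanged. As in Eq. 2, we get $p\cdot\mathrm{Ind}=E[R_0(g(R_1)-g(R_0))]$. Expanding $\Psi$ shows that Eq. 3 holds with
$$B=E\int_{R_1}^{R_0}\big(g(t)-g(R_1)\big)\,dt.$$
Parts 1 and 2 follow from this expression.

For either threshold rule, $\Psi-\tau g$ is constant. This gives the first claim of part 3 and shows that $B=E[(\tau-R_0)(g(R_1)-g(R_0))]$. Whenever $g(R_1)\ne g(R_0)$, we have $|R_0-\tau|\le|R_1-R_0|$. Splitting according to whether $|R_0-\tau|\le s$ gives $|B|\le Ks^2+\nu^2/s$. Take $s=(\nu^2/K)^{1/3}$; the case $\nu=0$ is trivial. □

For Thm. 4 we use the following published result.

**Superposition principle** [1, Thm. 8.2.1]. *Let $(m_x)_{x\in[0,1]}$ be a weakly continuous curve of probability measures on $\mathbb R^d$. Let $v$ be a Borel field with $\iint|v_x|^2\,dm_x\,dx<\infty$, and suppose that $\partial_xm_x+\operatorname{div}(v_xm_x)=0$ in distributions. Then there is a random absolutely continuous path with law $m_x$ at every $x$ that almost surely satisfies $\dot W_x=v_x(W_x)$ for almost every $x$.*

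*Proof of Theorem 4.* Let $\bar H$ be the $L^2$ space of vector fields under the measure $q_x\rho_x\,dw\,dx$, summed over $z$. Given a gradual model, put $v_x(z,w)=E[\dot W_{x,z}\mid W_{x,z}=w]$. By Jensen's inequality, $\|v\|^2$ is at most the energy.

*Step 1: the limit.* Let $[t,t']$ be the grid cell containing $x$. Apply Eq. 4 on each cell and use the fundamental theorem of calculus:
$$\mathrm{Ind}_n=\int_0^1\sum_z\frac{q_t}{p_t}\Big\{\int\eta_tf_{t'}\,\partial_x\rho_x\,dw-E\big[f_{t'}(W_{t',z})\,\nabla\eta_t(W_{x,z})\cdot\dot W_{x,z}\big]\Big\}\,dx.$$

For fixed $x$, we claim that $f_{t'}(W_{t',z})\to f_x(W_{x,z})$ in $L^1$. Let $h:\mathbb R^d\to[0,1]$ be continuous. Then $h(W_{t',z})\to h(W_{x,z})$ almost surely, and Assumption 2 gives $\int|f_{t'}-h|\rho_{t'}\to\int|f_x-h|\rho_x$. The last integral can be made arbitrarily small by the choice of $h$, which proves the claim.

The random integrand is bounded by a constant times $|\dot W_{x,z}|$, and $\partial_x\rho_x$ is bounded in $L^1$. Dominated convergence yields
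$$\overline{\mathrm{Ind}}=c_1-\langle a,v\rangle_{\bar H},\qquad a_x=\frac{f_x\nabla\eta_x}{p_x},\qquad c_1=\int_0^1\sum_z\frac{q_x}{p_x}\int\eta_xf_x\,\partial_x\rho_x\,dw\,dx.$$

*Step 2: the possible fields.* For $\varphi\in C_c^\infty((0,1)\times\mathbb R^d)$, integrate the derivative of $\varphi(x,W_{x,z})$ over $x$ and take expectations. This shows that $v$ solves $\partial_x\rho_x+\operatorname{div}(\rho_xv_x)=0$ for each $z$.

Conversely, let $v\in\bar H$ be any solution. The superposition principle supplies a random path for each $z$. Taking $U_W$ to be the list of these paths gives a compatible gradual model with field $v$ and energy exactly $\|v\|^2$.

The solutions form an affine space $v^*+\mathcal N$, where we choose $v^*\perp\mathcal N$. Hence $\|v^*\|=\bar\delta_0$. To describe $\mathcal N$, take countably many test functions $\varphi_m(w)$ whose gradients are uniformly dense among the gradients of all test functions. Testing against products $\alpha(x)\varphi_m(w)$ shows that $b\in\mathcal N$ if and only if $b_x\perp\mathcal G_x$ for almost every $x$. Here $\mathcal G_x$ is the space of Def. 2 at $x$.

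The projection onto $\mathcal N$ therefore acts on each $x$ separately. It is measurable in $x$ as a limit of projections defined by finitely many $\nabla\varphi_m$. So the projection of $a$ onto $\mathcal N$ has norm $\bar\kappa$.

*Step 3: the interval.* Put $c=c_1-\langle a,v^*\rangle$. The attainable values are
$$\{c-\langle a,b\rangle:\ b\in\mathcal N,\ \|b\|^2\le\delta^2-\bar\delta_0^2\},$$
which is the stated interval. The union over $\delta$ is $\{c\}$ if $\bar\kappa=0$, and $\mathbb R$ otherwise. Applying Thm. 2 at each $x$ completes the proof. □

### A.3 Proofs of Corollary 2 and Theorem 5

*Proof of Corollary 2.* Let $g(x,z,t)=E[f(x,z,W)\mid X=x,Z=z,\eta(z,W)=t]$, computed in the observed distribution, and put $\bar f=g(x,z,\eta)$. Thm. 2 gives $\kappa(\bar f)=0$. With a shared ranking, $Y$ is independent of $W$ given $(X,Z,\eta(Z,W))$. So $f$ and $\bar f$ have the same mean given $(X,Z,Y)$. □

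*Proof of Theorem 5.* By Thm. 2, $f^*\nabla\eta\in\mathcal G$. Hence
$$\kappa(f)^2\le\|(f_1-f^*)\nabla\eta\|^2\le L^2\int|f_1-f^*|\,d\mu_1.$$
As in the usual margin argument [15], splitting at $|\eta-\tau|=s$ bounds the last integral by $2Ks+\mathrm{Reg}(f)/s$. The infimum over $s>0$ is $\sqrt{8K\,\mathrm{Reg}(f)}$, which gives the upper bound.

For optimality, work in the stratum $z$ of the given point, and use $f^*$ in all other strata. Relabel the coordinates so that $\partial_1\eta\ne0$ at that point. Let $\chi\ge0$ be a smooth bump that is positive there, with support so small that $(\eta,w_2,\dots,w_d)$ are coordinates around it. Let $\xi\ge0$ be a nonzero smooth bump supported in $(0,1)$. Define
$$\psi=\epsilon\,\chi(w)\,\xi\Big(\frac{\eta-\tau}{\epsilon}\Big)\sin\frac{w_2}{\epsilon},\qquad j=\partial_2\psi\,e_1-\partial_1\psi\,e_2,\qquad b=j/\rho.$$

Integration by parts gives $b\perp\mathcal G$. The field $j$ is bounded uniformly in $\epsilon$. It is supported in the slab $\operatorname{supp}\chi\cap\{\tau<\eta<\tau+\epsilon\}$, which has volume $O(\epsilon)$. So $\|b\|=O(\sqrt\epsilon)$.

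The terms containing $\xi'$ cancel in $j\cdot\nabla\eta$, leaving
$$j\cdot\nabla\eta=\xi\Big(\frac{\eta-\tau}{\epsilon}\Big)\Big[\chi\,\partial_1\eta\,\cos\frac{w_2}{\epsilon}+O(\epsilon)\Big].$$
Integrating in the coordinates $(\eta,w_2,\dots,w_d)$ gives $\int(j\cdot\nabla\eta)_+\,dw\ge c'\epsilon$ for some $c'>0$ and all small $\epsilon$.

Take $f_1=f^*-1\{j\cdot\nabla\eta>0\}$. This is a deterministic classifier, because $f^*=1$ on the slab. Its excess risk is positive and $O(\epsilon^2)$. Since $\langle f^*\nabla\eta,b\rangle=0$,
$$\kappa(f)\ge\frac{|\langle f_1\nabla\eta,b\rangle|}{\|b\|}=\frac{P(z|x_0)\int(j\cdot\nabla\eta)_+\,dw}{\|b\|}\ge c''\sqrt\epsilon\ge c\,\mathrm{Reg}(f)^{1/4}.\qquad\square$$
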